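\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,longtable}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,comma]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
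\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\title{Social Learning from Route Choices in Nonatomic Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Successive generations of travelers play a nonatomic routing game with one origin, one destination, random demand and unknown costs. No cost is ever made public. Each traveler has a private signal and sees the path of one member of each earlier generation. For finitely many states and a demand with full support, we determine when traffic converges to the complete-information equilibrium for all priors, all equilibria and all continuous, strictly increasing, unbounded costs. This happens if and only if private beliefs are unbounded, or the network is series-parallel and the signal distributions are linearly independent. On series-parallel networks, arbitrarily weak signals can also give fast learning. Suppose that cost slopes are bounded above and away from zero, that the same holds for the demand density on a large interval $[0,\bar d]$, that signals yield bounded unbiased cost estimates, and that states or signals are finite in number. Then the expected regret over $T$ periods is $O(\sqrt T\log T)$ for every prior. Even a planner cannot in general do better than order $\sqrt T$.
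\end{abstract}

\maketitle

\section{Introduction}

Much of what determines the cost of a trip is never measured by a public authority. Drivers hold scattered and unreliable impressions of the roads, and what they see of each other is which way they turn. Can traffic pool these impressions, so that it ends up being routed as if the costs were known? If it can, how long does this take?

The theory of observational learning gives two reasons for pessimism. When private signals have bounded strength, agents eventually follow the public belief, their actions stop carrying information, and society may settle on a wrong choice. When signals are strong enough to prevent this, learning is often slow, because each agent responds less to her signal as the public belief becomes more precise.

Congestion works against both effects. It spreads travelers over several paths and makes them indifferent among these paths, and an indifferent traveler responds to any signal, however weak. However, this argument concerns only cost \emph{differences} among paths that are \emph{in use}. Whether such differences suffice to detect a better path that nobody takes depends on the network.

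\subsection{Our contribution}

We start from the repeated routing game with random demand of \citet{MST}. There, travelers have no private information and the cost of every used edge is published. Here no cost is published. Travelers receive conditionally independent private signals, and each generation leaves behind only its demand and the path of one randomly drawn member.

Theorem~\ref{th:char} characterizes the networks and signal structures that guarantee learning, for finitely many states and a demand with support $[0,\infty)$. If the network is not series-parallel, the necessary and sufficient condition is the classical one of unbounded private beliefs. If it is series-parallel, the strength of the signals is irrelevant: the condition is that their distributions in the different states be linearly independent. With two states, every informative signal satisfies it.

The other results concern speed. They allow infinitely many states, and the upper bounds are uniform over priors and equilibria. They require that a signal can be turned into a bounded, nearly unbiased estimate of the costs, which may be extremely noisy. The main step is an inequality valid in every population game with bounded Lipschitz costs: the information conveyed by \emph{one} equilibrium action controls the variance of the true costs across the actions being played. This gives Theorem~\ref{th:equal}. We then show that, on a series-parallel network, near-equality of costs among used paths, over a large enough range of demands, rules out much better unused paths.

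Theorem~\ref{th:speed} combines these facts for series-parallel networks whose cost slopes are bounded above and away from zero. With finitely many signals and unbiased estimates, the cumulative regret is $O(\sqrt T\log T)$ if the demand is spread over a large interval. If the demand is always high, the cumulative squared regret is $O(\log T)$. Theorem~\ref{th:lower} shows that the first bound is optimal up to the logarithm and the second up to a constant. This is so even for a planner who dictates strategies and sees the signals of the sampled travelers.

\subsection{Literature review}

\citet{Ban} and \citet{BHW} showed that rational agents can herd on a wrong action. \citet{SS} identified unbounded private beliefs as the condition for learning with two states, and \citet{AMF} treated general state spaces. \citet{KLLR} described how preferences and information jointly determine learning without payoff externalities. The sufficiency of unbounded beliefs in Theorem~\ref{th:char} is an adaptation of this theory.

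That indifference can restore learning is a known idea. \citet{Lee} obtained learning from continuous actions, and \citet{AZ} studied the role of prices. \citet{EGKR} gave conditions for learning with two states and two actions when congestion is caused by predecessors. The closest informational model is that of \citet{Ari}, in which successive generations play one of two state-dependent games and observe past actions. He showed that bounded signals can then suffice for learning. To our knowledge, this literature contains neither a characterization in terms of networks nor prior-free rates like the ones below. Our linear independence condition plays a role similar to that of separability in \citet{Ost}.

Slow learning was established by \citet{Viv}, in whose Gaussian model the error of the public estimate is of order $t^{-1/6}$ instead of $t^{-1/2}$. For binary actions, \citet{HMT} showed that learning from actions is slower than learning from signals. \citet{RV} found that the expected number of mistakes is infinite with Gaussian signals.

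In routing games, \citet{WA} studied Bayesian learning from noisy public costs under a fixed demand. \citet{MST} introduced random demand and showed that it produces learning from public costs on series-parallel networks, and in general not on others. We borrow their demand process and their notion of weak learning. In their model the topology ensures that every edge is eventually used. In ours it must also ensure that cost differences are enough; Example~\ref{ex:wheat} separates the two roles. Static games with private signals are studied by \citet{WAO} and \citet{KST}. For the properties of series-parallel networks that we build on, see \citet{Duf}, \citet{Mil}, \citet{CDH} and \citet{CDS}.

Two tools come from statistics. Bounding the loss of each period by the information gained in it is the method of \citet{RVR}, who applied it to Thompson sampling. Here the corresponding inequality has to be derived from equilibrium behavior. Our bound on the total information is the covering argument of \citet{YB}.

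\subsection{Outline of the paper}

Sections~\ref{se:static} and~\ref{se:dynamic} present the stage game and its repetition. Section~\ref{se:learning} states the results, and Section~\ref{se:proofs} proves them. Section~\ref{se:conclusion} discusses their scope.

\section{Routing games with private signals}
\label{se:static}

A \emph{network} $\cN$ is a finite directed multigraph with $n$ edges, an origin $\sO$ and a destination $\sD$. We write $\cR$ for the set of simple paths from $\sO$ to $\sD$. We assume that $|\cR|\ge2$ and that these paths cover the network. Edges have no capacity limit.

The state $\Theta$ takes values in a standard Borel space $\cT$. In state $\theta$, edge $e$ has cost $c_e(x,\theta)\ge0$ under load $x\ge0$. Throughout, costs are continuous, strictly increasing and unbounded in $x$. For each $x$ they are measurable and bounded in $\theta$.

A demand $d>0$ and a distribution $q\in\Delta(\cR)$ \emph{induce} the loads and path costs
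\[
x_e=d\sum_{r\ni e}q_r,\qquad C_r(d,q,\theta)=\sum_{e\in r}c_e(x_e,\theta).
\]
We omit $d$ when it is fixed, and write $C=(C_r)_r$ and $c(x,\theta)=(c_e(x_e,\theta))_e$. The norm $\|\cdot\|$ is Euclidean. For known costs, $q$ is a \emph{Wardrop equilibrium} if it charges only cheapest paths. All Wardrop equilibria induce the same load $z$, and $\ip{c(z)}{z-x}\le0$ for every load $x$ feasible for the same demand \citep{BMW}. The Wardrop load in state $\theta$ is denoted by $x^*(d,\theta)$.

Each traveler receives a signal in a standard Borel space $\cS$, with law $P_\theta$ in state $\theta$. These laws have jointly measurable densities with respect to a common probability measure. As usual with a continuum of conditionally independent signals, $P_\theta$ is also the distribution of signals in the population. A \emph{strategy} is a measurable map $\sigma\colon\cS\to\Delta(\cR)$. In state $\theta$ it generates the path distribution $p^\sigma(\theta)=\int\sigma\diff P_\theta$.

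\begin{definition}
Let $\nu$ be the public belief about the state and $d$ the demand. A strategy $\sigma$, with $p=p^\sigma$, is an \emph{equilibrium of the stage game} $(\nu,d)$ if
\begin{equation}
\label{eq:eq}
\E_\nu\ip{C(p(\Theta),\Theta)}{p(\Theta)}\le\E_\nu\ip{C(p(\Theta),\Theta)}{p^{\sigma'}(\Theta)}
\quad\text{for every strategy }\sigma'.
\end{equation}
\end{definition}

Equivalently, after almost every signal, only paths of least posterior expected cost are chosen. Equilibria are the minimizers of the convex potential $\E_\nu\sum_e\int_0^{x_e(\Theta)}c_e(y,\Theta)\diff y$ over the weak$^*$ compact set of strategies. Hence they exist and can be selected measurably, and their loads are $\nu$-almost surely unique.

\begin{definition}
Let $\cT$ be finite. The signals are \emph{linearly independent} if the measures $(P_\theta)_{\theta\in\cT}$ are. They give \emph{unbounded beliefs} if, for every $\theta$ and $\delta>0$, some measurable $S\subseteq\cS$ satisfies $P_\theta(S)>0$ and $P_{\theta'}(S)\le\delta P_\theta(S)$ for all $\theta'\ne\theta$.
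\end{definition}

Linearly independent signals can have all their likelihood ratios arbitrarily close to $1$.

\section{Dynamic routing games with observed paths}
\label{se:dynamic}

The state is drawn once from a common prior $\mu$. The demands $D^1,D^2,\dots$ are positive, i.i.d.\ with law $F$, and independent of the state. Generation $t$ observes $D^t$ and the history
\[
H^t=(D^1,r^1,\dots,D^{t-1},r^{t-1}).
\]
The public belief $\mu^t$ is the conditional law of $\Theta$ given $H^t$. The generation plays an equilibrium $\sigma^t$ of the stage game $(\mu^t,D^t)$, chosen as a measurable function of $(H^t,D^t)$. Let $p^t(\theta)$ be its path distribution in state $\theta$, and $x^t$ the realized load. One path $r^t$ is then drawn from $p^t(\Theta)$ and made public. We call any such sequence $(\sigma^t)$ an \emph{equilibrium} of the dynamic game.

Our positive results remain valid, with the same proofs, if the history records more, for instance further paths or the loads. They need only that nothing is forgotten, that $D^t$ is independent of $(H^t,\Theta)$, and that $r^t$ has law $p^t(\Theta)$ given $(H^t,D^t,\Theta)$.

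\begin{definition}
\emph{Weak learning} occurs if $\|x^t-x^*(D^t,\Theta)\|\to0$ in probability. The \emph{regret} of period $t$ is
\[
\rho^t=\ip{C^t}{p^t(\Theta)}-\min_{r\in\cR}C^t_r,\qquad\text{where }C^t=C(D^t,p^t(\Theta),\Theta).
\]
\end{definition}

Thus $\rho^t$ is what the average traveler would save if she alone were told the state. It vanishes exactly when $p^t(\Theta)$ is a complete-information Wardrop equilibrium.

\section{Learning in the dynamic game}
\label{se:learning}

A network is \emph{series-parallel} (SP) if it can be built from single edges by two operations. Series composition identifies the destination of one network with the origin of another. Parallel composition identifies the two origins and the two destinations.

\begin{theorem}
\label{th:char}
Fix a network $\cN$, a finite state space $\cT$, signal laws $(P_\theta)$, and a demand law with support $[0,\infty)$. Weak learning occurs for all costs, all priors and all equilibria if and only if at least one of the following holds:
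\begin{enumerate}[\upshape(a)]
\item the signals give unbounded beliefs;
\item $\cN$ is SP and the signals are linearly independent.
\end{enumerate}
If neither holds, there are affine costs and an equilibrium under the uniform prior in which the public belief never changes and weak learning fails.
\end{theorem}

\subsection{Speed of learning}

The state space is now arbitrary. The next assumption is a quantitative form of linear independence. Weak signals correspond to a large $B$.

\begin{assumption}
\label{as:signals}
There are $B\ge1$ and $\beta\ge0$ such that, for all positive $d\in\supp F$, all $q,q'\in\Delta(\cR)$ and all $r\in\cR$:
\begin{enumerate}[(i)]
\item $|C_r(d,q,\theta)|\le B$ and $|C_r(d,q,\theta)-C_r(d,q',\theta)|\le B\|q-q'\|_1$ for all $\theta$;
\item there is a measurable $\hat g_r\colon\cS\to[-B,B]$, which may depend on $(d,q)$, such that
\[
\Bigl|\int\hat g_r\diff P_\theta-C_r(d,q,\theta)\Bigr|\le\beta\quad\text{for all }\theta.
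\]
\end{enumerate}
\end{assumption}

Let $\KL$ denote relative entropy, and set
\begin{equation}
\Lambda_T=\inf_{\cQ}\Bigl\{\log|\cQ|+T\sup_{\theta}\min_{Q\in\cQ}\KL(P_\theta\|Q)\Bigr\},
\qquad
\Psi_T=B^2\Lambda_T+\beta^2T,
\end{equation}
where $\cQ$ ranges over finite sets of probability measures on $\cS$. If $\cT$ is finite, then $\Lambda_T\le\log|\cT|$. If $\cS$ is finite, then $\Lambda_T\le|\cS|(1+\log T)$. For the latter, let $\cQ$ consist of the normalized vectors of $\{1,\dots,T\}^{\cS}$. The vector $(\max\{1,\lceil TP_\theta(s)\rceil\})_s$ gives a $Q$ with $P_\theta(s)/Q(s)\le1+|\cS|/T$ for all $s$.

The next theorem does not use the network. It holds for any finite action set $\cR$ and any measurable cost functions $C_r(d,q,\theta)$, with equilibrium defined by \eqref{eq:eq}. For $g\in\mathbb R^{\cR}$, we write $\Var_q(g)$ for the variance of $g_r$ when $r$ has law $q$.

\begin{theorem}
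\label{th:equal}
Under Assumption~\ref{as:signals}, for every prior, every equilibrium and every $T$,
\[
\sum_{t=1}^T\E\Var_{p^t(\Theta)}(C^t)\le400\,\Psi_T.
\]
\end{theorem}

In a herd the left-hand side vanishes, because only one action is played. To bound the regret we also need congestion and the SP structure.

\begin{assumption}
\label{as:costs}
There are $0<m\le L$ such that, for all $e$, $\theta$ and $0\le x\le x'$,
\[
c_e(0,\theta)\le L,\qquad m(x'-x)\le c_e(x',\theta)-c_e(x,\theta)\le L(x'-x).
\]
\end{assumption}

Under this assumption we put $\alpha=(m/(n^2L))^n$ and $d_0=n/\alpha$.

\begin{theorem}
\label{th:speed}
Let $\cN$ be SP, let Assumptions~\ref{as:signals} and~\ref{as:costs} hold, and let $\supp F\subseteq[0,\bar d]$ with $\bar d\ge d_0+1$. The following hold for every prior, every equilibrium and every $T\ge2$.
\begin{enumerate}[\upshape(a)]
\item If $F$ has a density with values in $[f_-,f_+]\subset(0,\infty)$ on $[0,\bar d]$, then
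\[
\sum_{t=1}^T\E\rho^t\le K\Bigl(1+\sqrt{\Psi_T\,T\log T}\Bigr).
\]
\item If $\supp F\subseteq[d_0+1,\bar d]$, which allows a constant demand, then
\[
\sum_{t=1}^T\E\bigl[(\rho^t)^2\bigr]\le K\Psi_T.
\]
\end{enumerate}
The constant $K$ depends only on $\cN,m,L,\bar d$ and, in \textup{(a)}, on $f_-$ and $f_+$.
\end{theorem}

\begin{example}[Finitely many states]
\label{ex:finite}
Let $\cT$ be finite and the signals linearly independent. The map $\varphi\mapsto(\int\varphi\diff P_\theta)_\theta$ on bounded measurable functions is onto $\mathbb R^{\cT}$, since no nonzero vector is orthogonal to its range. So there are bounded $\varphi_\theta$ with $\int\varphi_\theta\diff P_{\theta'}=\mathbf 1\{\theta=\theta'\}$, and $\hat g_r=\sum_\theta C_r(d,q,\theta)\varphi_\theta$ has no bias. With bounded demand and Assumption~\ref{as:costs}, Assumption~\ref{as:signals} holds with $\beta=0$, and $\Psi_T$ is bounded. The regret in (a) is then $O(\sqrt{T\log T})$, and the series in (b) converges.
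\end{example}

\begin{example}[One weak bit per traveler]
Let $c_e(x)=a_e+b_ex$, with an arbitrary prior on $(a,b)\in[0,L]^n\times[m,L]^n$. Each traveler is assigned one of the $2n$ parameters uniformly at random. She sees which one it is, and a $\pm1$ coin whose mean is $\kappa/L$ times that parameter, where $0<\kappa\le1$. Rescaling the coin gives $\beta=0$ and $B=O(1/\kappa)$, and $|\cS|=4n$. The bounds in (a) and (b) become $O(\kappa^{-1}\sqrt T\log T)$ and $O(\kappa^{-2}\log T)$.
\end{example}

These orders are essentially the best possible. Call a \emph{planner} any rule that selects the strategies $\sigma^t$, with no incentive constraint, from the history, the current demand and the signals of the previously sampled travelers.

\begin{theorem}
\label{th:lower}
Consider two parallel edges with costs $x+1+\theta$ and $x+1-\theta$, where $\Theta$ is uniform on $[-1,1]$. Let $\supp F\subseteq[0,\bar d]$ with $\bar d\ge4$, and let signals be $\pm1$ with mean $\kappa\theta$, where $0<\kappa\le1/\bar d$. Under every planner,
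\[
\E\rho^t\ge\frac{\Prob(D^t\ge4)}{32}\,\min\Bigl\{1,\frac1{2\kappa\sqrt t}\Bigr\}\qquad\text{for all }t.
\]
\end{theorem}

This game satisfies both assumptions with $B=3/\kappa$, $\beta=0$, $m=1$ and $L=2$, so $\Psi_T=O(\kappa^{-2}\log T)$. For $T\ge\kappa^{-4}$, Theorem~\ref{th:lower} gives lower bounds of order $\kappa^{-1}\sqrt T$ and $\kappa^{-2}\log T$ for the two sums in Theorem~\ref{th:speed}.

\subsection{Learning failure}

In both examples below there are two equally likely states $\theta_1,\theta_2$, and a binary signal that is correct with probability $3/4$. Private posteriors therefore lie in $[1/4,3/4]$.

\begin{example}[A gap in the demand]
Take two parallel edges with $c_1(x)=x$, $c_2(x,\theta_1)=3x$ and $c_2(x,\theta_2)=x+4$. Let the demand be $1$ or $8$. At demand $8$ the load $(6,2)$ is an equilibrium in both states. At demand $1$ the expected cost of the empty second edge is at least $1$ after either signal, so everyone takes the first edge. Paths reveal nothing. Yet in state $\theta_1$ the second edge should carry $1/4$ at demand $1$.
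\end{example}

\begin{example}[Exploration is not enough]
\label{ex:wheat}
Take the Wheatstone network with inner vertices $a,b$. The edges $\sO a$ and $b\sD$ cost $5x$, and the bridge $ab$ costs $x$. The edges $\sO b$ and $a\sD$ cost $4+x$ in state $\theta_1$ and $4+x+5(x-1)^+$ in state $\theta_2$. Let the demand have full support.

For $d\le2$ the two states have the same Wardrop equilibrium, and it uses the bridge if $d<2$. For $d>2$, split the traffic equally between the two outer paths. These have equal costs in each state. The path through the bridge costs $4(d/2-1)$ more in state $\theta_1$ and $d/2-1$ less in state $\theta_2$, so no signal makes it attractive. Hence all travelers ignore their signals and weak learning fails, although every edge is used infinitely often. Public costs would reveal the state as soon as the demand exceeds $2$.
\end{example}

\section{Proofs}
\label{se:proofs}

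We use the following standard facts about distributions $p,q$ on a finite set and real vectors $h$:
\begin{equation}
\label{eq:facts}
\begin{gathered}
\|p-q\|_1^2\le2\KL(p\|q),\qquad\sum_r(\sqrt{p_r}-\sqrt{q_r})^2\le\KL(p\|q),\\
\ip hp\le\KL(p\|q)+\log\sum_rq_re^{h_r}.
\end{gathered}
\end{equation}

\subsection{The information in one action}

Given an equilibrium of a stage game $(\nu,d)$, write $p$ for the random vector $p(\Theta)$ and put
\[
\bar p=\E_\nu p,\qquad\iota=\E_\nu\KL(p\|\bar p),\qquad\varepsilon=B^2\iota+\beta^2.
\]
Thus $\iota$ is the mutual information between the state and the sampled path. In period $t$ these quantities are functions of $(H^t,D^t)$, denoted by $\bar p^t$, $\iota^t$ and $\varepsilon^t$.

\begin{lemma}
\label{le:budget}
We have $\sum_{t\le T}\E\iota^t\le\Lambda_T$, and hence $\sum_{t\le T}\E\varepsilon^t\le\Psi_T$.
\end{lemma}

\begin{proof}
Fix $\cQ$ for which $k=\sup_\theta\min_Q\KL(P_\theta\|Q)$ is finite, and let $Q(\theta)$ attain the minimum. Define
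\[
p_Q^t=\int\sigma^t\diff Q,\qquad W_Q^t=\prod_{\tau<t}(p^\tau_Q)_{r^\tau},\qquad
\hat p^t=\frac{\sum_QW^t_Qp^t_Q}{\sum_QW^t_Q}.
\]
By data processing, $\KL(p^t(\Theta)\|p^t_{Q(\Theta)})\le k$. In particular $W^t_{Q(\Theta)}>0$ almost surely, so $\hat p^t$ is well defined. Telescoping gives
\[
\prod_{t\le T}\hat p^t_{r^t}=\frac1{|\cQ|}\sum_QW_Q^{T+1}\ge\frac1{|\cQ|}W^{T+1}_{Q(\Theta)}.
\]
Divide by $\prod_{t\le T}p^t(\Theta)_{r^t}$, then take logarithms and expectations. This yields
\[
\sum_{t\le T}\E\KL(p^t(\Theta)\|\hat p^t)\le\log|\cQ|+Tk.
\]
The vector $\hat p^t$ is a function of $(H^t,D^t)$. Among all such functions, the conditional mean $\bar p^t$ minimizes the expected relative entropy. The claim follows.
\end{proof}

For a fixed $q\in\Delta(\cR)$, define
\[
G(q)=\E_\nu\ip{C(p,\Theta)}{q-p},\qquad V(q)=\E_\nu\Var_q\bigl(C(q,\Theta)\bigr),\qquad b_q=\|C(p,\Theta)-C(q,\Theta)\|_\infty.
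\]
The number $G(q)$ is the loss of a traveler who ignores her signal and plays $q$. By \eqref{eq:eq}, $G(q)\ge0$. The next lemma improves on this by letting her tilt $q$ toward the paths that look cheap to her.

\begin{lemma}
\label{le:tilt}
If part \textup{(ii)} of Assumption~\ref{as:signals} holds at $(d,q)$, then
\[
V(q)\le4B\,G(q)+3\E_\nu b_q^2+3\beta^2.
\]
\end{lemma}

\begin{proof}
Consider
\[
\sigma'_r(s)=q_r\Bigl(1-\frac{\hat g_r(s)-\ip q{\hat g(s)}}{2B}\Bigr).
\]
Its entries are nonnegative and sum to $1$, so it is a strategy. With $\tilde g=\int\hat g\diff P_\Theta$,
\[
\ip{C(p,\Theta)}{p^{\sigma'}(\Theta)}=\ip{C(p,\Theta)}q-\frac1{2B}\Cov_q\bigl(\tilde g,C(p,\Theta)\bigr).
\]
Hence \eqref{eq:eq} gives $\E_\nu\Cov_q(\tilde g,C(p,\Theta))\le2BG(q)$.

The vectors $\tilde g$ and $C(p,\Theta)$ differ from $C(q,\Theta)$ by at most $\beta$ and $b_q$, respectively, in each coordinate. With $v=\Var_q(C(q,\Theta))^{1/2}$, the Cauchy--Schwarz inequality gives
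\[
\Cov_q\bigl(\tilde g,C(p,\Theta)\bigr)\ge v^2-v(\beta+b_q)-\beta b_q\ge\tfrac12v^2-\tfrac32(\beta^2+b_q^2).
\]
Taking expectations completes the proof.
\end{proof}

\begin{lemma}
\label{le:key}
Let Assumption~\ref{as:signals} hold, and put $A=\E_\nu\ip{C(\bar p,\Theta)}{\bar p-p}$. Then
\[
A\le20\varepsilon/B\qquad\text{and}\qquad\E_\nu\Var_p\bigl(C(p,\Theta)\bigr)\le400\varepsilon.
\]
\end{lemma}

\begin{proof}
Write $V=V(\bar p)$ and $b=b_{\bar p}$. We have $b\le B\|p-\bar p\|_1$, and $\E_\nu\|p-\bar p\|_1^2\le2\iota$ by \eqref{eq:facts}. So $\E_\nu b^2\le2B^2\iota$ and $G(\bar p)\le A+2B\iota$. By Lemma~\ref{le:tilt},
\begin{equation}
\label{eq:VA}
V\le4BA+14B^2\iota+3\beta^2.
\end{equation}

Let $h_r=C_r(\bar p,\Theta)-\ip{\bar p}{C(\bar p,\Theta)}$. Then $|h_r|\le2B$, $\ip h{\bar p}=0$ and $A=-\E_\nu\ip hp$. Apply the last inequality of \eqref{eq:facts} to $-h/(8B)$, and use $e^y\le1+y+y^2$ for $|y|\le1$. Taking expectations,
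\[
\frac A{8B}\le\iota+\frac V{64B^2},\qquad\text{that is,}\qquad4BA\le32B^2\iota+\frac V2.
\]
Together with \eqref{eq:VA}, this gives $V\le92B^2\iota+6\beta^2$ and $4BA\le78B^2\iota+3\beta^2$. The first claim follows.

For the second, $\Var_p(C(p,\Theta))\le2\sum_rp_rh_r^2+2b^2$ and $p_r\le2\bar p_r+2(\sqrt{p_r}-\sqrt{\bar p_r})^2$. By \eqref{eq:facts},
\[
\E_\nu\Var_p\bigl(C(p,\Theta)\bigr)\le4V+16B^2\iota+4B^2\iota\le388B^2\iota+24\beta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
Apply Lemma~\ref{le:key} in each period and sum, using Lemma~\ref{le:budget}.
\end{proof}

\subsection{From used paths to all paths}

In this subsection $\cN$ is SP. We fix a way of building it from single edges, and call the networks that appear along the way \emph{components}. They form a binary tree. A component $\cK$ has $n_\cK$ edges. The traffic that crosses it is its \emph{throughput}, and it is \emph{active} if this is positive. A path, of $\cN$ or of a component, is \emph{used} if all its edges have positive load.

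Let $z(d)$ be the Wardrop load at demand $d$ for some cost profile $\bar c$, and let $d_e=\sup\{d\ge0:z_e(d)=0\}$ be the \emph{entry demand} of edge $e$. The first part of the next lemma is known \citep{CDS,MST}. We prove it along with the quantitative part.

\begin{lemma}
\label{le:loads}
Each $z_e$ is nondecreasing, $1$-Lipschitz and unbounded. If $\bar c$ satisfies Assumption~\ref{as:costs}, then $d_e\le d_0$ and
\[
z_e(d')-z_e(d)\ge\alpha(d'-d)\qquad\text{for }d'\ge d\ge d_e.
\]
\end{lemma}

\begin{proof}
Let $\lambda_\cK(w)$ be the least path cost of $\cK$ at its Wardrop load for throughput $w$. Extend the inverse of $\lambda_\cK$ by $0$ below $\lambda_\cK(0)$. Under series composition the functions $\lambda$ add, and under parallel composition their inverses add. By induction, $\lambda_\cK$ is continuous, strictly increasing and unbounded. Under Assumption~\ref{as:costs}, the same induction shows that its difference quotients lie in $[m/n_\cK,n_\cK L]$ and that $\lambda_\cK(0)\le n_\cK L$.

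Let $\phi(w)$ be the throughput of a child $\cK'$ when $\cK$ has throughput $w$. In the series case $\phi(w)=w$. In the parallel case $\phi=\lambda_{\cK'}^{-1}\circ\lambda_\cK$, which is nondecreasing and unbounded. It is $1$-Lipschitz because the two children's throughputs are nondecreasing and sum to $w$. Since $z_e$ is a composition of at most $n$ such maps, the first claim follows.

In the parallel case, $\lambda_{\cK'}(\phi(w))\ge\lambda_\cK(w)$, with equality if $\phi(w)>0$. Put $a=m/(n^2L)\le1$. Under Assumption~\ref{as:costs} we get $\phi(w)\ge aw-1$. We also get $\phi(w')-\phi(w)\ge a(w'-w)$ whenever $w'\ge w$ and $\phi(w)>0$. Both inequalities also hold in the series case. Composing them gives $z_e(d)\ge\alpha d-n$, and the growth bound for $d>d_e$. Continuity extends the latter to $d=d_e$.
\end{proof}

\begin{lemma}
\label{le:spread}
Let $\zeta$ be the least positive coordinate of $z(d)$. Some $q\in\Delta(\cR)$ induces $z(d)$ and satisfies $q_r\ge\zeta/(d|\cR|)$ for every used path $r$.
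\end{lemma}

\begin{proof}
Send $\zeta/|\cR|$ units along every used path. What remains of $z(d)$ is a nonnegative flow from $\sO$ to $\sD$. Since $\cN$ is acyclic, this flow decomposes into paths.
\end{proof}

Now let $c$ be a second cost profile. In the applications, $\bar c$ is the expected profile and $c$ is the true one. For a path $r$ of any component, put $\gamma_r(d)=\sum_{e\in r}c_e(z_e(d))$. With $r$ ranging over $\cR$, define
\[
\omega(d)=\max_{r\text{ used}}\gamma_r(d)-\min_{r\text{ used}}\gamma_r(d),
\qquad
\xi(d)=\max_{r\text{ used}}\gamma_r(d)-\min_{r}\gamma_r(d).
\]
Observed paths carry information about $\omega$, whereas the regret depends on $\xi$. Fix $\bar d>\max_ed_e$, and let $\Omega=\sup_{0<d\le\bar d}\omega(d)$.

\begin{lemma}
\label{le:unused}
We have $\xi(d)\le n\Omega$ for all $d\in(0,\bar d]$. If $c$ and $\bar c$ satisfy Assumption~\ref{as:costs}, then $\xi=\omega$ on $(0,\bar d]$ outside a set of Lebesgue measure at most $n^2\Omega/(m\alpha)$.
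\end{lemma}

\begin{proof}
Two used paths of an active component can be completed to used paths of $\cN$ by the same edges. Their costs therefore differ by at most $\Omega$. We prove the following by induction on components: if $\cK$ is active at $d\le\bar d$, $r$ is a used path of $\cK$, and $r'$ is any path of $\cK$, then
\begin{equation}
\label{eq:claim}
\gamma_r(d)-\gamma_{r'}(d)\le(n_\cK-1)\Omega.
\end{equation}
This is trivial for a single edge. For a series composition, add the bounds for the two children.

Let $\cK$ be a parallel composition, and let $\cK'$ be the child that contains $r'$. If $\cK'$ is active, compare $r$ with a used path of $\cK'$ and apply the induction hypothesis. This gives the bound $n_{\cK'}\Omega\le(n_\cK-1)\Omega$.

If $\cK'$ is inactive, let $d'=\min_{e\in\cK'}d_e$, so that $d\le d'<\bar d$. At all demands in $(d',\bar d]$ the child $\cK'$ is active, and $r$ is still used by Lemma~\ref{le:loads}. So \eqref{eq:claim} holds at these demands, and by continuity at $d'$. The edges of $r'$ are empty at both $d$ and $d'$. Therefore
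\begin{equation}
\label{eq:inactive}
\gamma_r(d)-\gamma_{r'}(d)\le(n_\cK-1)\Omega-\bigl(\gamma_r(d')-\gamma_r(d)\bigr).
\end{equation}
Since $\gamma_r$ is nondecreasing, \eqref{eq:claim} follows. Taking $\cK=\cN$ proves the first statement.

Under Assumption~\ref{as:costs}, Lemma~\ref{le:loads} gives $\gamma_r(d')-\gamma_r(d)\ge m\alpha(d'-d)$. Suppose that $d$ lies in none of the $n$ intervals $[d_e-n\Omega/(m\alpha),d_e]$. Then the right-hand side of \eqref{eq:inactive} is at most $0$. Take a path of $\cN$ that has an empty edge, and let $\cK'$ be the largest inactive component containing that edge. Its parent $\cK$ is active, so it is a parallel composition. Replace the part of the path inside $\cK'$ by a used path of $\cK$. This reduces the number of empty edges on the path and, by \eqref{eq:inactive}, does not raise its cost. After finitely many steps we reach a used path. Hence $\xi(d)=\omega(d)$.
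\end{proof}

For $d>0$, let $u(d)=d-\max\{d_e:d_e<d\}$ be the distance from the last entry demand. For every $\eta>0$, the set $\{u<\eta\}$ has measure at most $n\eta$. From now on, $K$ denotes constants as in Theorem~\ref{th:speed}, whose value may change from line to line.

\begin{lemma}
\label{le:integral}
Let $c$ and $\bar c$ satisfy Assumption~\ref{as:costs}, let $\bar d\ge d_0+1$, and put $J=\int_0^{\bar d}u\,\omega^2$. For every $T\ge2$,
\[
\int_0^{\bar d}\xi\le K\Bigl(\frac1T+\sqrt{J\log T}\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:unused}, $\int\xi\le\int\omega+K\Omega^2$. Let $\Gamma=nL(1+\bar d)$, so that $\omega\le\Gamma$. Split the integral of $\omega$ according to whether $u<1/T$. By the Cauchy--Schwarz inequality,
\[
\int_0^{\bar d}\omega\le\frac{n\Gamma}T+\Bigl(J\int_{[0,\bar d]\cap\{u\ge1/T\}}\frac1u\Bigr)^{1/2}
\le\frac{n\Gamma}T+\sqrt{Jn\log(\bar dT)}.
\]

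It remains to show that $\Omega^2\le K\sqrt J$, and we may assume $\Omega>0$. Each $\gamma_r$ is nondecreasing and $nL$-Lipschitz. So $\omega(d')\ge\omega(d)-nL|d'-d|$ whenever all paths used at $d$ are used at $d'$. This is the case if $d'\ge d$, and also if $d'>d_0$.

Choose $d\in(0,\bar d]$ with $\omega(d)\ge3\Omega/4$, and let $\eta=\Omega/(4\Gamma)\le1/4$. Take $I=[d,d+\eta]$ if $d+\eta\le\bar d$. Otherwise take $I=[d-\eta,d]$, which then lies in $(d_0,\bar d]$. In both cases $\omega\ge\Omega/2$ on $I$. Moreover, $u\ge\eta/(2n)$ on at least half of $I$. Thus
\[
J\ge\frac\eta2\cdot\frac\eta{2n}\cdot\frac{\Omega^2}4=\frac{\Omega^4}{256\,n\Gamma^2}.\qedhere
\]
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{th:char}, sufficiency]
Write $p^t(\theta,d)$, $\bar p^t(d)$, $\iota^t(d)$ and $x^t(\theta,d)$ for the quantities that would arise after history $H^t$ if the demand were $d$. By Lemma~\ref{le:budget} and the independence of $D^t$,
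\[
\E\int\sum_{t\ge1}\iota^t(d)\diff F(d)\le\log|\cT|.
\]
By martingale convergence, $\mu^t\to\mu^\infty$ and $\mu^\infty(\Theta)>0$ almost surely. Fix a realization with these two properties for which $\iota^t(d)\to0$ for $F$-almost every $d$. Call such a demand $d>0$ \emph{good}. Let $z(d)$ be the Wardrop load for the expected costs under $\mu^\infty$.

Let $d$ be good, and let $\bar p^t(d)\to q$ along a subsequence. Since
\[
\mu^t(\theta)\|p^t(\theta,d)-\bar p^t(d)\|_1^2\le2\iota^t(d),
\]
we have $p^t(\theta,d)\to q$ along that subsequence for every $\theta\in\supp\mu^\infty$. Pass to the limit in \eqref{eq:eq} for each fixed $\sigma'$. This shows that the constant strategy $q$ is an equilibrium of the stage game $(\mu^\infty,d)$. Considering constant deviations, we see that $q$ induces $z(d)$. This holds for every limit point $q$, so $x^t(\theta,d)\to z(d)$ for all $\theta\in\supp\mu^\infty$.

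We claim that $z(d)=x^*(d,\theta)$ for all good $d$ and all $\theta\in\supp\mu^\infty$.

Assume (a). Let $r$ minimize $C_r(q,\theta)$, and let $S$ be as in the definition of unbounded beliefs for $\theta$ and $\delta$. Consider the deviation that plays $r$ on $S$ and $q$ elsewhere. Dividing \eqref{eq:eq} by $P_\theta(S)$, we obtain
\[
\mu^\infty(\theta)\bigl(\ip{C(q,\theta)}q-C_r(q,\theta)\bigr)\le\delta\max_{\theta'}C_r(q,\theta').
\]
Letting $\delta\to0$ shows that $q$ is a Wardrop equilibrium in state $\theta$.

Assume (b). Let $q'$ be the distribution given by Lemma~\ref{le:spread}. It induces the same load as $q$, so $G(q')=0$ and $b_{q'}=0$ for the equilibrium $q$. The estimator of Example~\ref{ex:finite} is bounded and unbiased at $(d,q')$. Lemma~\ref{le:tilt} therefore gives $V(q')=0$. Hence, with $c=c(\cdot,\theta)$, we have $\omega(d)=0$ for all good $d$. Good demands are dense, and a path used at some demand is used at all nearby demands. By continuity, $\omega=0$ on $(0,\infty)$. Lemma~\ref{le:unused}, with $\bar d$ arbitrarily large, gives $\xi=0$. This proves the claim.

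Thus $x^t(\Theta,d)\to x^*(d,\Theta)$ for almost every realization and $F$-almost every $d$. Since $D^t$ is independent of $(H^t,\Theta)$, bounded convergence gives weak learning.
\end{proof}

For necessity we use a structural result of \citet[Theorem~3.5]{CDH}. A network that is not SP contains a path $r\in\cR$ through distinct vertices $a,u,v,b$, in this order, together with two vertex-disjoint directed paths, from $a$ to $v$ and from $u$ to $b$, that meet $r$ only at their ends. The proof of the next lemma adapts the current-reversal idea of \citet{Duf}.

\begin{lemma}
\label{le:idle}
If $\cN$ is not SP, there are slopes $\ell_f\in\{1,M\}$, where $M=n^2+1$, such that the Wardrop load $y$ for the costs $\ell_fx$ and demand $1$ vanishes on some edge.
\end{lemma}

\begin{proof}
Follow $r$ to $a$, take the first side path to $v$, go backward along $r$ to $u$, take the second side path to $b$, and follow $r$ to $\sD$. This is a simple undirected path $Z$ that traverses some edge $f_0$ backward. Put $\ell_f=1$ on $Z$ and $\ell_f=M$ elsewhere.

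Suppose that all $y_f$ are positive. Let $\pi(w)$ be the equilibrium distance from $\sO$ to a vertex $w$. Every edge $f$ lies on a cheapest path, so $\pi$ increases by exactly $\ell_fy_f$ along $f$, and $\ell_fy_f\le\pi(\sD)$. Summing the increments of $\pi$ along $Z$ and using $y_f\le1$ gives $\pi(\sD)\le n$. Hence $y_f\le n/M$ off $Z$.

Let $U$ be the set of vertices that $Z$ visits before it traverses $f_0$. The net flow out of $U$ is $1$. The only edge of $Z$ with exactly one end in $U$ is $f_0$, and it points into $U$. So $1\le n^2/M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:char}, necessity]
Suppose that (a) and (b) both fail, and let $\mu$ be uniform. We construct affine costs for which every stage game $(\mu,d)$ has an equilibrium that ignores the signals. If these equilibria are played, the sampled paths are independent of the state, and $\mu^t=\mu$ for all $t$.

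\emph{Case 1: $\cN$ is SP.} The signals are linearly dependent, so $\sum_\theta w(\theta)P_\theta=0$ for some $w\ne0$ with $|w|\le1$. Since $\sum_\theta w(\theta)=0$, the function $w$ takes both signs. Its posterior mean is $0$ after almost every signal.

Number the vertices in a topological order. Let $\tau_f\ge1$ be the number of the head of $f$ minus the number of its tail. The sum of $\tau$ is then the same along all paths. Choose an edge $e$ that is not on every path, and set
\[
c_f(x,\theta)=\tau_f+x+w(\theta)\mathbf 1\{f=e\}.
\]
A Wardrop equilibrium for the costs $\tau_f+x$, played regardless of the signal, is a stage equilibrium. For small $d$, however, $x_e^*(d,\theta)=0$ if $w(\theta)>0$, and $x_e^*(d,\theta)=d$ if $w(\theta)<0$. A state-independent load misses one of these values by at least $d/2$. Small demands have positive probability, so weak learning fails.

\emph{Case 2: $\cN$ is not SP.} Let $\theta_0$ and $\delta$ violate the definition of unbounded beliefs, and let $\psi_\theta$ be the density of $P_\theta$. The set $S=\{\sum_{\theta\ne\theta_0}\psi_\theta<\delta\psi_{\theta_0}\}$ satisfies $P_\theta(S)\le\delta P_{\theta_0}(S)$ for all $\theta\ne\theta_0$. It is therefore null in every state. So the posterior probability of $\{\Theta\ne\theta_0\}$ is at least $\delta/(1+\delta)$ after almost every signal.

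Take $\ell$ and $y$ from Lemma~\ref{le:idle}, an edge $e$ with $y_e=0$, and a path $r_0$ through $e$. Put $\tau_f=0$ on $r_0$ and $\tau_f=1$ elsewhere. Let $z(d)$ be the Wardrop load for the costs $\tau_f+\ell_fx$ when only paths that avoid $e$ are allowed. The load $dy$ is feasible in this restricted game and is the Wardrop load for the costs $\ell_fx$. Adding the two variational inequalities gives
\[
\|z(d)-dy\|^2\le\ip\tau{dy-z(d)},\qquad\text{so}\qquad\|z(d)-dy\|\le\sqrt n.
\]
Hence, for every $r\in\cR$, the cost $\sum_{f\in r}(\tau_f+\ell_fz_f(d))$ is within $W=n(1+M)$ of $d\sum_{f\in r}\ell_fy_f$. The latter is minimized by a path that avoids $e$. Therefore, at the load $z(d)$, a traveler can save at most $2W$ by using $e$, whatever the demand.

Now set
\[
c_f(x,\theta)=\tau_f+\ell_fx+\frac{2W(1+\delta)}\delta\,\mathbf 1\{f=e,\ \theta\ne\theta_0\}.
\]
The expected surcharge on $e$ is at least $2W$ after almost every signal. So the restricted Wardrop equilibrium, played regardless of the signal, is a stage equilibrium, and $e$ is never used. But in state $\theta_0$, for $d<1/(nM)$, the path $r_0$ costs less than $1$ and every other path costs at least $1$. Thus $x_e^*(d,\theta_0)=d$, and weak learning fails.
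\end{proof}

\subsection{The rates}

The next lemma compares the equilibrium with the one that would be played on public information alone.

\begin{lemma}
\label{le:compare}
In the setting of Theorem~\ref{th:speed}, consider an equilibrium of a stage game $(\nu,d)$ with $d\in\supp F$, and let $x$ be its random load. Let $z$ be the Wardrop load for the expected costs under $\nu$, and let $q$ induce $z$. Then
\[
\E_\nu b_q^2\le K\varepsilon\qquad\text{and}\qquad V(q)\le K\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $\bar x=\E_\nu x$, which is the load induced by $\bar p$. The variational inequality for $z$ gives $\E_\nu\ip{c(z,\Theta)}{z-\bar x}\le0$. Since $dG(q)=\E_\nu\ip{c(x,\Theta)}{z-x}$, Assumption~\ref{as:costs} yields
\begin{align*}
dG(q)+m\E_\nu\|x-z\|^2
&\le\E_\nu\ip{c(z,\Theta)}{z-x}
\le\E_\nu\ip{c(z,\Theta)}{\bar x-x}\\
&=dA+\E_\nu\ip{c(z,\Theta)-c(\bar x,\Theta)}{\bar x-x}\\
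&\le dA+\frac m2\|z-\bar x\|^2+\frac{L^2}{2m}\E_\nu\|x-\bar x\|^2.
\end{align*}
We have $\|z-\bar x\|^2\le\E_\nu\|x-z\|^2$, and $\E_\nu\|x-\bar x\|^2\le nd^2\E_\nu\|p-\bar p\|_1^2\le2nd^2\iota$. By Lemma~\ref{le:key} and $\iota\le\varepsilon/B$,
\[
G(q)+\frac m{2d}\E_\nu\|x-z\|^2\le A+\frac{nL^2d}m\,\iota\le\frac{K\varepsilon}B.
\]
Both terms on the left are nonnegative. Since $b_q\le L\sqrt n\,\|x-z\|$, the first claim follows. The second follows from Lemma~\ref{le:tilt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:speed}]
Fix $t$ and $H^t$, and write $\E_t$ for expectation over $\Theta$ under $\mu^t$. The profile $\bar c=\E_tc(\cdot,\Theta)$ satisfies Assumption~\ref{as:costs}. Define $z$ and $u$ from $\bar c$, and define $\omega$ and $\xi$ from $\bar c$ and $c=c(\cdot,\Theta)$. Write $\rho^t(d)$ and $\varepsilon^t(d)$ for the values of $\rho^t$ and $\varepsilon^t$ when $D^t=d$.

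For each positive $d\in\supp F$, let $q$ be given by Lemma~\ref{le:spread}. By Lemma~\ref{le:loads}, every positive coordinate of $z(d)$ is at least $\alpha u(d)$. The cheapest and the most expensive used paths therefore contribute at least $\alpha u(d)\omega(d)^2/(2\bar d|\cR|)$ to $\Var_q(C(q,\Theta))$. By Lemma~\ref{le:compare},
\begin{equation}
\label{eq:omega}
u(d)\,\E_t\bigl[\omega(d)^2\bigr]\le K\varepsilon^t(d).
\end{equation}

(a) Since $G(q)\ge0$ and $q$ charges only used paths,
\[
\E_t\rho^t(d)\le\E_t\Bigl[\ip{C(p,\Theta)}q-\min_rC_r(p,\Theta)\Bigr]
\le\E_t[\xi(d)+2b_q]\le\E_t\xi(d)+K\sqrt{\varepsilon^t(d)}.
\]
By \eqref{eq:omega} and the lower bound on the density, $\E J\le K\E\varepsilon^t$. Integrate the last display over the demand and the history. The upper bound on the density, Lemma~\ref{le:integral} and Jensen's inequality give
\[
\E\rho^t\le K\Bigl(\frac1T+\sqrt{\log T\cdot\E\varepsilon^t}\Bigr).
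\]
Finally, $\sum_{t\le T}\sqrt{\E\varepsilon^t}\le\sqrt{T\Psi_T}$ by Lemma~\ref{le:budget}.

(b) If $d\ge d_0+1$, then all paths are used under $z(d)$, and $u(d)\ge1$. Hence $\rho^t(d)\le\omega(d)+2b_q$. By \eqref{eq:omega} and Lemma~\ref{le:compare}, $\E[(\rho^t)^2]\le K\E\varepsilon^t$. Lemma~\ref{le:budget} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Condition on $D^t=d\ge4$. Under any strategy, the share of the first edge is $p_1(\theta)=a+b\kappa\theta$ with $|b|\le1/2$. The pair $(a,b)$ is a function of the $t-1$ sampled signals and of randomness that is independent of the state and these signals. The cost difference between the edges is
\[
d(2p_1(\theta)-1)+2\theta=d(2a-1)+2(1+b\kappa d)\theta.
\]
It is affine in $\theta$ with slope at least $1$. Let $\hat\theta$ be its zero. If the difference is positive, then $p_1(\theta)>1/2-1/d\ge1/4$. Symmetrically, if it is negative, the second edge carries at least a quarter of the traffic. Hence $\rho^t\ge|\Theta-\hat\theta|/4$.

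We finish with Le Cam's two-point argument. Let $\delta=\min\{1,1/(2\kappa\sqrt t)\}$ and $\theta\in[-1,0]$. Since $\kappa\le1/4$, we have $\KL(P_\theta\|P_{\theta+\delta})\le2\kappa^2\delta^2$. By \eqref{eq:facts}, the laws of $t-1$ signals in the two states are at total variation distance at most $\kappa\delta\sqrt t\le1/2$. Thus
\[
\E\bigl[|\Theta-\hat\theta|\bigm|\Theta=\theta\bigr]+\E\bigl[|\Theta-\hat\theta|\bigm|\Theta=\theta+\delta\bigr]\ge\delta/2.
\]
Integrating over $\theta\in[-1,0]$ gives $\E|\Theta-\hat\theta|\ge\delta/8$, and the theorem follows.
\end{proof}

\section{Concluding remarks}
\label{se:conclusion}

\subsection{A continuum of travelers vs two travelers}

Fast learning does not come from the infinite number of signals in a generation. Suppose that only two travelers move in each period on an SP network. Edge $e$ costs $a_e(\theta)\in[0,1]$, plus a penalty $d$ if both travelers use it. Against an opponent whose path has law $q$, the expected cost of the edge is $a_e(\theta)+d\sum_{r\ni e}q_r$. The symmetric Bayesian equilibria of this game are therefore the equilibria of the nonatomic game with demand $d$ and costs $a_e(\theta)+x$. If $d\ge d_0+1$ and Assumption~\ref{as:signals} holds, Theorem~\ref{th:speed}(b) applies to them.

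\subsection{Future work}

The constant in Theorem~\ref{th:equal} is absolute, but the threshold $d_0$ and the constant $K$ in Theorem~\ref{th:speed} grow quickly with the size of the network. We have not determined their best values, nor whether the logarithm in Theorem~\ref{th:speed}(a) is needed.

Our travelers have the same preferences and the same origin and destination. With several origin--destination pairs, loads need not be monotone in the demands, so the argument of Lemma~\ref{le:unused} no longer applies. We do not know which of those networks aggregate weak signals.

\section{List of symbols}

\begin{longtable}{p{.16\textwidth}p{.78\textwidth}}
$B,\ \beta$ & bound and bias in Assumption~\ref{as:signals}\\
$c_e,\ C_r$ & edge cost and path cost\\
$D^t,\ F$ & demand of period $t$ and its law\\
$d_e,\ d_0$ & entry demand of edge $e$ and a uniform bound on it\\
$H^t,\ \mu^t$ & public history and public belief\\
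$m,\ L$ & bounds in Assumption~\ref{as:costs}\\
$\cN,\ n,\ \cR$ & network, number of edges, set of paths\\
$P_\theta,\ \cS$ & signal law in state $\theta$ and signal space\\
$p^t,\ r^t$ & path distribution and sampled path\\
$x^*,\ z$ & Wardrop loads for the true and for the expected costs\\
$\Theta,\ \cT$ & state and state space\\
$\iota^t$ & information in the sampled path of period $t$\\
$\Lambda_T,\ \Psi_T$ & bound on the total information, and $B^2\Lambda_T+\beta^2T$\\
$\rho^t$ & regret of period $t$\\
$\omega,\ \xi$ & largest excess cost of a used path over a used path, and over any path
\end{longtable}

\end{document}
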